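# Data-Driven $\mathcal H_\infty$ State Estimation: The Optimal Excess Power Gain and When Linear Estimators Miss It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much $\mathcal H_\infty$ performance is lost when a state estimator is synthesized from noisy data instead of the true model. We consider stable linear systems with more disturbance inputs than outputs, and we measure performance by the worst-case power gain. For $N$ input-state-output samples with exact regressors and Gaussian noise, the local minimax excess is of exact order $1/N$ for almost every system. These systems split into two classes. If the optimal filter matches the optimal smoother, a certainty-equivalent observer attains this order. Otherwise, linear estimators, even time-varying ones, are limited to order $1/\sqrt N$, while an explicit finite-dimensional adaptive estimator attains order $1/N$ with the optimal constant. For small, well-conditioned sets of consistent systems with radius $\rho$, these two orders become $\rho$ and $\rho^2$. The adaptive guarantee contains a sublinear transient term, and we prove that it cannot be dropped.

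## I. INTRODUCTION

Estimators are increasingly computed from recorded data rather than from a model. Since finitely many noisy samples do not determine the system, direct data-driven methods describe all consistent systems by a quadratic matrix inequality and apply robust control to this set [3]. For estimator synthesis, Brändle and Allgöwer [1] derived an exact description of this kind. They combined it with a semidefinite program (SDP) that returns a linear time-invariant (LTI) estimator with a guaranteed $\mathcal H_\infty$-norm; see [2] for sample-wise noise bounds. The result is assessed numerically by its gap to the optimum for the true system. However, an exact description of the set does not tell how small this gap can be made, or whether LTI estimators are the right class to search over.

For quadratic stochastic costs, such questions are well understood. The excess cost of certainty equivalence is quadratic in the model error [4], and it is governed by a Hessian and the Fisher information [5], [6]. Sample complexity bounds also exist for Kalman filters [7] and moving horizon estimators [8]. However, the quadratic rate relies on a smooth cost that is stationary at the optimal design. The $\mathcal H_\infty$-norm is a maximum over frequencies and is in general not differentiable there.

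Another approach is to admit nonlinear estimators. Kjellqvist and Rantzer [9] compute from the outputs a worst-case cost for each model, and [10] bounds the optimal level through convex combinations of models. These works treat finite model sets and the error at a single time instant. Online learning does not apply directly either, since the state error is never observed; see [11] for the resulting obstruction in the stochastic case.

In this work, we answer both questions asymptotically for state estimation, for almost every stable system with more disturbance inputs than outputs. We compare estimators by their power gain, which equals the $\mathcal H_\infty$-norm for stable LTI estimators. With $N$ samples, exact regressors and Gaussian noise, the local minimax excess of the squared gain is as follows (Theorem 5).

| | Optimal filter worse than optimal smoother | Optimal filter as good as optimal smoother |
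|---|---|---|
| All causal estimators | $(\kappa_*+o(1))/N$, with explicit $\kappa_*>0$ | order $1/N$ |
| Linear estimators | order $1/\sqrt N$ | order $1/N$ |

Corollary 1 gives the counterpart for the sets of [1]. Hence, in the first column, no tighter multiplier or higher filter order can give a linear synthesis the optimal rate. Our estimator reaches it by gradient ascent on a worst-case loss that is computable from the outputs, without any excitation condition. Its guarantee contains a transient term of order $\sqrt T$ on horizon $T$. If no transient term is allowed, the excess in the first column is of first order in the model error for every causal estimator (Theorem 2).

The model-based ingredients are classical: Arveson's distance formula [12], the required supply [13], and the $\mathcal H_\infty$ filter [14]. We prove the versions we need, since we work exactly at the optimal level. Responding to an online learner that selects the adverse model is the idea behind Blackwell approachability [15], and the frozen-time argument is in the spirit of [17].

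## II. NOTATION

We write $|\cdot|$ for the Euclidean and Frobenius norms and identify parameter matrices with vectors. For symmetric $P$, the matrix $[P]_+$ results from setting the negative eigenvalues to zero. Signals are indexed by $\mathbb Z$, with $\ell_2$-norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The operators $P_-$ and $P_+$ truncate to $k<0$ and $k\ge0$, and $v^{(j)}$ is $v$ delayed by $j$ steps. Signals and transfer matrices are identified with their series $U(z)=\sum_jU_{(j)}z^{-j}$ on the unit circle, and $U^*(z)=U(1/z)^\top$.

The symbol $c$ denotes positive constants that may change from line to line. Constants depend only on the nominal system and on quantities declared fixed, and they are locally uniform in the nominal system. For transfer matrices, $O(\cdot)$ holds on a fixed annulus around the unit circle. Hence, the $j$th coefficient obeys the same bound times $\beta^{|j|}$ for some $\beta<1$.

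## III. PROBLEM SETUP

We consider the system
$$\begin{bmatrix}x_{k+1}\\y_k\end{bmatrix}=\Theta\begin{bmatrix}x_k\\w_k\end{bmatrix},\qquad\Theta=\begin{bmatrix}A&B\\C&D\end{bmatrix},\tag{1}$$
with $x_k\in\mathbb R^n$, $w_k\in\mathbb R^m$, $y_k\in\mathbb R^p$ and $m>p$. Let $G$ and $Z$ be the transfer matrices from $w$ to $y$ and to $x$.

As in [1], there are two phases. In the first, states and inputs are measured, which gives $N$ columns of data
$$Y=\Theta_{\rm tr}X+E\tag{2}$$
with true system $\Theta_{\rm tr}$ and unknown noise $E$. Suppose $X$ has full row rank, $E^\top Q_EE\preceq R_E$ with known $Q_E,R_E\succ0$, and some system explains the data with strict inequality. By [1, Corollary 1], the consistent systems then form the set
$$\Sigma=\{\Theta\mid(\Theta-\Theta_0)^\top P_1(\Theta-\Theta_0)\preceq P_2\},\tag{3}$$
where $\Theta_0$ and $P_1,P_2\succ0$ are computed from the data. Gaussian noise is treated in Section VI.

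In the second phase, $x_0=0$ and only $y$ is measured. An *estimator* $\mathcal E$ is any sequence of maps $(y_0,\dots,y_k)\mapsto\hat x_k$. It is *linear* if all these maps are linear. Its *power gain* $\gamma(\mathcal E,\Theta)$ is the infimum of all $\gamma\geq0$ with
$$\limsup_{T\to\infty}\ \sup_{\|w\|_\infty\le1}\ \frac1T\sum_{k=0}^{T-1}\big(|x_k-\hat x_k|^2-\gamma^2|w_k|^2\big)\le0.\tag{4}$$
Its *$\ell_2$-gain* $\gamma_2(\mathcal E,\Theta)$ is the infimum of all $\gamma$ for which the sum is nonpositive for every $T$ and $w$. For stable LTI estimators, both equal the $\mathcal H_\infty$-norm of the error system.

**Assumption 1.** The matrix $A$ is Schur stable, $D$ has full row rank, and $\begin{bmatrix}A-\lambda I&B\\C&D\end{bmatrix}$ has full row rank for all $\lambda\in\mathbb C$.

Since $m>p$, this holds on an open set containing almost every stable system, and we impose it throughout. The inputs with output $y$ are $w=D^\dagger(y-Cx)+D_\perp v$, where the columns of $D_\perp$ span $\ker D$. The last condition says that $(A-BD^\dagger C,BD_\perp)$ is controllable. Hence, $G$ has a stable causal right inverse, and the state can be steered arbitrarily in $n$ steps with zero output.

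In particular, an $\ell_2$ input with $P_-Gw=0$ can be *truncated*. We replace its remote past by a steering input, so that it vanishes before time $-L$ and keeps its output. The truncations converge to $w$ as $L\to\infty$.

We call $w\in\ell_2$ *silent* if $P_+w=0$ and $P_-Gw=0$, and we define
$$g=\sup_{w\text{ silent},\ \|w\|=1}\|P_-Zw\|^2,\qquad g_{\rm s}=\max_{|z|=1}\ \max_{G(z)v=0,\ |v|=1}|Z(z)v|^2 .$$
These are the squared optimal levels for filtering and for smoothing with known $\Theta$. The quantity of interest is the *excess*
$$\epsilon(\mathcal E,\Theta)=\gamma(\mathcal E,\Theta)^2-g(\Theta).$$

Steering away from the origin and back shows $g_{\rm s}>0$. The maximum defining $g_{\rm s}$ yields a real *peak sinusoid* with zero output, mean input power $1$ and mean state power $g_{\rm s}$. Long pieces of it show $g\ge g_{\rm s}$.

Next, we define $V\succeq0$ by
$$x^\top Vx=\inf\{g\|w\|^2-\|P_-Zw\|^2\mid w\text{ silent},\ (Zw)_0=x\}.\tag{5}$$
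Appending one step to a silent input gives
$$d(\xi):=x^\top Vx+g|w|^2-|x|^2-(Ax+Bw)^\top V(Ax+Bw)\ge0\tag{6}$$
for all $\xi=(x,w)\in\ker[C\ D]$. Conversely, summing (6) along silent inputs shows that $g$ is the smallest level at which (6) has a positive semidefinite solution, and that $V$ is the largest solution at this level. Thus, $g$ and $V$ can be computed by SDPs and are semialgebraic in $\Theta$.

**Definition 1.** A system is of *type I* if $g>g_{\rm s}$ and $\dim\ker V=1$. It is of *type II* if $V\succ0$ and $g,V$ are analytic near it. In both cases, it is called *regular*.

**Lemma 1.**

(a) The systems of type I form an open set, on which $g$ and $V$ are analytic. The supremum defining $g$ is attained at an input $w_*$, which is unique up to sign and locally analytic in $\Theta$. Its state $x_*$ at time $0$ spans $\ker V$, and $\nu_*:=Cx_*\ne0$. Its state at time $-j$ is $M^jx_*$, $j\ge0$, for a Schur matrix $M$.

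(b) The systems of type II form an open set, on which $g=g_{\rm s}$.

(c) Almost every system satisfying Assumption 1 is regular.

*Proof.* Let $\mathcal G=P_-G$ act on signals supported on $k<0$. Then $\mathcal G\mathcal G^*$ is the Toeplitz operator with symbol $GG^*\succ0$. Hence, the projector $\mathcal P=I-\mathcal G^*(\mathcal G\mathcal G^*)^{-1}\mathcal G$ onto the silent inputs is analytic in $\Theta$, and $g$ is the norm of $\mathcal PZ^*P_-Z\mathcal P$. Toeplitz operators with continuous symbols multiply like their symbols, up to compact operators [18]. Therefore, this operator is a compact perturbation of a Toeplitz operator with norm $g_{\rm s}$.

Suppose $g>g_{\rm s}$. Then $g$ is an isolated eigenvalue of finite multiplicity, and the cost in (5) is coercive modulo the eigenspace. Thus, (5) is attained, and $\ker V$ consists of the states at time $0$ of the eigenvectors. An eigenvector for which this state vanishes would satisfy $Gw=0$ and $Zw=P_-Zw$, which gives $g\le g_{\rm s}$. Hence, $\dim\ker V\geq 1$ is the multiplicity of $g$. This proves (b), where openness holds by definition.

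For type I, the eigenvalue is simple. Perturbation theory [19] and continuity of $g_{\rm s}$ give openness, as well as analyticity of $g$ and $w_*$. The constraint map $w\mapsto(\mathcal Gw,(Zw)_0)$ in (5) is onto, and the cost is coercive on its kernel. So the minimizer is unique, linear in $x$ and analytic in $\Theta$. By the principle of optimality, its states obey $x_{k-1}=Mx_k$. They are square summable for every $x$, so $M$ is Schur. If $Cx_*=0$, then $w_*$ advanced by one step is silent and has past state energy $g+|x_*|^2>g$, which is impossible. This proves (a).

For (c), it suffices to show that the systems which are of type I or satisfy $V\succ0$ are dense. Indeed, a dense semialgebraic set has a complement of lower dimension, and semialgebraic functions are analytic outside a set of lower dimension [20].

Fix $\Theta$. If $g>g_{\rm s}$, choose an eigenvector $w_*$ with state $x_*$, and let $V_1$ be the orthogonal projector onto $x_*^\perp$. Otherwise, let $V_1=I$. For small $t>0$ and $x_+=Ax+Bw$, completing squares gives
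$$g|w|^2-|x|^2+t\,(x_+^\top V_1x_+-x^\top V_1x)=g|w'|^2-|x'|^2,$$
where $x'=T_1x$, $w'=T_2x+T_3w$ and $(T_1,T_2,T_3)\to(I,0,I)$ as $t\to0$.

In the variables $(x',w')$, we obtain a system $\Theta^t\to\Theta$ whose silent trajectories correspond to those of $\Theta$. Their cost at level $g$ increases by $t\,x_0^\top V_1x_0$, so $g(\Theta^t)\le g$. Equality holds: in the first case $w_*$ still has zero cost, and in the second case the peak sinusoid still has zero mean cost. Hence, $V(\Theta^t)$ is congruent to $V+tV_1$. In the first case, $\Theta^t$ is of type I for small $t$. In the second case, $V(\Theta^t)\succ0$. ∎

For a regular system, $\mathcal V=\operatorname{diag}(V,gI)$ is positive definite on $\ker[C\ D]$. Let $K\nu$ be the minimizer of $\xi^\top\mathcal V\xi$ subject to $[C\ D]\xi=\nu$, and let $S=K^\top\mathcal VK$. For type II, $S\succ0$. For type I, $K\nu_*=(x_*,0)$ and $\nu_*$ spans $\ker S$. We define the observer
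$$\nu_k=y_k-C\chi_k,\qquad\chi_{k+1}=A\chi_k+[A\ B]K\nu_k,\qquad\hat x_k=\chi_k+[I\ 0]K\nu_k,\tag{7}$$
started at rest. Let $F$ and $J$ be its transfer matrices from $y$ to $\hat x$ and to $\nu$. Its coefficients are analytic in $\Theta$, and $J^{-1}$ is stable because $A$ is Schur.

**Lemma 2.** Suppose $\Theta$ is regular. Then (7) is stable, and all $w\in\ell_2$ with $y=Gw$ satisfy
$$\|Zw-Fy\|^2-g\|w\|^2\le-\langle Jy,SJy\rangle.\tag{8}$$
For type I, every $y\in\ell_2$ is generated by some $w\in\ell_2$ that gives equality.

*Proof.* Let $\tilde x_k=x_k-\chi_k$ and $\xi_k=(\tilde x_k,w_k)-K\nu_k$. Then $\xi_k\in\ker[C\ D]$, its first block is $x_k-\hat x_k$, and $\tilde x_{k+1}=[A\ B]\xi_k$. The range of $K$ is $\mathcal V$-orthogonal to $\ker[C\ D]$, which yields
$$\tilde x_{k+1}^\top V\tilde x_{k+1}-\tilde x_k^\top V\tilde x_k=g|w_k|^2-|x_k-\hat x_k|^2-\nu_k^\top S\nu_k-d(\xi_k).\tag{9}$$

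Suppose $w_k=0$ and $\tilde x_{k+1}=\lambda\tilde x_k$ with $|\lambda|\ge1$. The complex version of (9) forces $x_k=\hat x_k$ and $K\nu_k\in\ker\mathcal V$. Both blocks of $\xi_k$ then vanish, so $\tilde x_k=0$. This proves stability, and summing (9) gives (8).

For type I, the last steps of the minimizers in (5) form an $n$-dimensional subspace on which $d=0$. Since $\dim\ker[C\ D]=n+m-p$, the form $d$ has rank at most $m-p$. Thus, $\sum_kd(\xi_k)=\|\mathcal Dw\|^2$ for a stable $\mathcal D$ with $m-p$ rows. If $G(z)v=0$ with $|z|=1$ and $v\neq0$, then (9) gives $|\mathcal D(z)v|^2\ge(g-g_{\rm s})|v|^2>0$. Hence, the square matrix $\begin{bmatrix}G\\\mathcal D\end{bmatrix}$ is invertible on the unit circle, and we can solve $Gw=y$, $\mathcal Dw=0$. ∎

## IV. ANALYSIS

In this section, we derive lower bounds on the excess. We first introduce the matrix that governs it.

Let $\Theta$ be of type I. For a pair $s=(y,\hat x)\in\ell_2$, the *worst-case loss* is
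$$\langle s,\Pi_\Theta s\rangle=\max\{\|Zw-\hat x\|^2-g\|w\|^2\mid w\in\ell_2,\ Gw=y\}.\tag{10}$$
Since $g>g_{\rm s}$, this problem is strictly concave at each frequency. The maximizer $w=W_\Theta s$ is unique. Both $\Pi_\Theta=\Pi_\Theta^*$ and $W_\Theta$ are rational, have no poles on the unit circle, and are analytic in $\Theta$. By Lemma 2,
$$\begin{bmatrix}I\\F\end{bmatrix}^*\Pi_\Theta\begin{bmatrix}I\\F\end{bmatrix}=-J^*SJ.\tag{11}$$

We define the *critical signals*
$$y_*=Gw_*,\qquad\hat x_*=P_+Zw_*,\qquad e_*=P_-Zw_*,\qquad s_*=(y_*,\hat x_*).$$
Inserting $y_*$ into (7) shows that $Fy_*=\hat x_*$ and that $Jy_*$ is the impulse $\nu_*$ at time $0$. By (11), the maximum in (10) is zero for $s_*$, so $w_*$ attains it. Differentiating (10) with respect to $\hat x$, we obtain
$$W_\Theta s_*=w_*,\qquad[0\ \ I]\,\Pi_\Theta s_*=-e_*.\tag{12}$$

**Lemma 3.** Suppose $\Theta$ is of type I with critical pair $s_*$. Then
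$$h(\delta):=\langle s_*,\Pi_{\Theta+\delta}\,s_*\rangle=\delta^\top H\delta+O(|\delta|^3)\tag{13}$$
for a symmetric matrix $H=H(\Theta)$, which is analytic in $\Theta$ and has a positive eigenvalue.

*Proof.* The function $h$ is analytic and $h(0)=0$. Using the causal right inverse of $G_{\Theta+\delta}$, choose $u$ supported on $k\ge0$, with $\|u\|=O(|\delta|)$, such that $w_*(\Theta+\delta)+u$ has output $y_*$. Inserting this input into (10) and keeping only the past error gives $h(\delta)\ge-g(\Theta+\delta)\|u\|^2\geq-c|\delta|^2$. Hence, the gradient of $h$ vanishes at $0$.

Next, replace $(B,C)$ by $((1+t)B,C/(1+t))$. This preserves $G$ and multiplies $Z$ by $1+t$ and $g$ by $(1+t)^2$. Inserting $w_*$ into (10) gives $h\ge t^2\|\hat x_*\|^2\ge t^2|x_*|^2$ along this curve. ∎

The next lemma uses random signs to treat arbitrary nonlinear estimators.

**Lemma 4.** Let $\mu$ be a finitely supported probability measure on systems. For each $\Theta$ in its support, let $0\neq v_\Theta\in\ell_2$ with $P_+v_\Theta$ absolutely summable. Suppose $G_\Theta v_\Theta$ does not depend on $\Theta$ and vanishes for $k<0$. With $x_\Theta=Z_\Theta v_\Theta$ and $\bar x=\mathbb E_\mu x_\Theta$, every estimator satisfies
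$$\mathbb E_\mu\big[\gamma(\mathcal E,\Theta)^2\|v_\Theta\|^2\big]\ge\mathbb E_\mu\|x_\Theta-P_+\bar x\|^2.\tag{14}$$
In particular, $\epsilon(\mathcal E,\Theta)\ge0$ for all $\mathcal E$ and $\Theta$.

*Proof.* By truncation, we may assume that all $v_\Theta$ vanish before time $-L$. Apply $w=\alpha\sum_{j=L}^{T-1}\sigma_jv_\Theta^{(j)}$ to $\Theta$, where the $\sigma_j$ are independent uniform signs. A small $\alpha>0$, independent of $T$, ensures $\|w\|_\infty\le1$. The expected input energy is at most $\alpha^2T\|v_\Theta\|^2$.

The estimate $\hat x_k$ depends neither on $\Theta$ nor on $\sigma_j$ with $j>k$. Thus, $\zeta_{jk}=\mathbb E[\sigma_j\hat x_k]/\alpha$ is independent of $\Theta$ and vanishes for $j>k$. Bessel's inequality yields
$$\mathbb E|x_k-\hat x_k|^2\ge\alpha^2\sum_{j=L}^{T-1}|x_{\Theta,k-j}-\zeta_{jk}|^2.\tag{15}$$
After averaging over $\mu$, each term with $j\le k$ is smallest for $\zeta_{jk}=\bar x_{k-j}$. Summing over $k<T$, dividing by $T$ and using (4) gives (14). The last claim is the case of one system and a silent input. ∎

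**Theorem 1.** Suppose $\Theta_0$ is of type I and $r$ is sufficiently small. Then every estimator and every finitely supported probability measure $\mu$ on $\{|\Theta-\Theta_0|\le r\}$ satisfy
$$\mathbb E_\mu\,\epsilon(\mathcal E,\Theta)\ge\operatorname{tr}\big(H(\Theta_0)\operatorname{Cov}\mu\big)-cr^3.$$

*Proof.* Let $s_*$ be the critical pair of the mean system $\bar\Theta=\mathbb E_\mu\Theta$, and apply Lemma 4 with $v_\Theta=W_\Theta s_*$. The right side of (14) equals
$$\mathbb E_\mu\|x_\Theta-\hat x_*\|^2-\|P_+\bar x-\hat x_*\|^2.$$
The signal $x_\Theta$ is analytic in $\Theta$, and $P_+x_{\bar\Theta}=\hat x_*$. Its first-order variation averages out, so the last term is $O(r^4)$. With (10) and (13), we get
$$\mathbb E_\mu\big[\epsilon(\mathcal E,\Theta)\|v_\Theta\|^2\big]\ge\operatorname{tr}\big(H(\bar\Theta)\operatorname{Cov}\mu\big)-cr^3 .$$
The claim follows from $\epsilon\ge0$, $\|v_\Theta\|^2=1+O(r)$ and $H(\bar\Theta)=H(\Theta_0)+O(r)$. ∎

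For the remaining bounds, we perturb $\Theta_0$ by output feedback. Given $\Gamma\in\mathbb R^{m\times p}$, let $\Theta_t$ be the system with new input $w'$ obtained from $w=w'+t\Gamma y$. Then $|\Theta_t-\Theta_0|=O(|t|)$. The silent trajectories do not change, so $g(\Theta_t)=g(\Theta_0)=g$. The input $w-t\Gamma Gw$ produces in $\Theta_t$ the same state and output as $w$ produces in $\Theta_0$.

**Theorem 2.** Suppose $\Theta_0$ is regular. There is a matrix $\Gamma$ such that the following holds for all sufficiently small $t>0$.

(a) For type I, every estimator satisfies $\max_\pm\gamma_2(\mathcal E,\Theta_{\pm t})^2\ge g+ct$.

(b) For type I, every linear estimator satisfies $\max_\pm\epsilon(\mathcal E,\Theta_{\pm t})\ge ct$.

(c) For type II, every estimator satisfies $\max_\pm\epsilon(\mathcal E,\Theta_{\pm t})\ge ct^2$.

*Proof.* (a) Let $-\tau$ be the last time at which $w_*$ is nonzero, and let $\Gamma=w_{*,-\tau}\nu_*^\top$. Then $b:=\langle w_*^{(\tau)},\Gamma y_*\rangle>0$, and this persists for nearby nominal systems. Let $v$ be a truncation of $w_*$ with large $L$. For $\sigma=\pm1$, define
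$$u_\sigma=v+\sigma v^{(\tau)},\qquad u'_\sigma=u_\sigma-\sigma t\,\Gamma Gu_\sigma.$$
Comparing supports gives $\langle u_\sigma,\Gamma Gu_\sigma\rangle=\sigma b$. Hence, the average of $\|u_\sigma'\|^2$ over $\sigma$ is $2\|v\|^2-2tb+O(t^2)$.

Now apply $\sigma'u_\sigma'$, delayed by $j\ge L$, to $\Theta_{\sigma t}$, where $\sigma,\sigma'$ are independent uniform signs. State and output are those of $\Theta_0$ under $\sigma'v^{(j)}+\sigma'\sigma v^{(j+\tau)}$. These two signs are independent, and they do not affect the output before times $j$ and $j+\tau$, respectively. As in (15), the expected error energy before time $j+\tau$ is at least $2\|P_-Zv\|^2$. Letting $L\to\infty$ yields
$$\max_\pm\gamma_2(\mathcal E,\Theta_{\pm t})^2\ge\frac{g}{1-tb+O(t^2)}.\tag{16}$$

(b) For fixed $\sigma$, superpose the inputs from (a) for $L\le j\le T-\tau$, with independent signs $\sigma_j'$ and a small factor $\alpha$. Since the estimator is linear, the expected error energies add up, as do the expected input energies. Averaging over $\sigma$ and letting first $T$ and then $L$ tend to infinity gives (16) for the power gain.

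(c) Let $v$ be the peak sinusoid, modified in its first $n$ steps so that it starts from rest with zero output. Some coordinate $a^\top v$ has mean power $b\ge1/m$. Fix a unit vector $a'\in\mathbb R^p$ and set $\Gamma=aa'^\top$. The right inverse of $G$ gives a bounded input $u$ with output $y=a'a^\top v$. For $\eta>0$, apply a small multiple of
$$\sigma(v-\eta t^2\Gamma y)+\eta tu$$
to $\Theta_{\sigma t}$. Up to this multiple, the state is $\sigma Zv+\eta tZu$, and the output $\eta ty$ does not depend on $\sigma$. Averaged over $\sigma$, the error power is therefore at least $g_{\rm s}=g$. The averaged input power is at most $1-2\eta bt^2+c\eta^2t^2+O(t^4)$. A small fixed $\eta$ gives the claim. ∎

Part (b) applies in particular to every estimator that the SDPs in [1] and [2] can return.

## V. ESTIMATOR DESIGN

Now, we construct estimators that match these bounds. For a nominal system $\Theta_0$, the subscript $\theta$ denotes quantities of the system $\Theta_0+\theta$. We begin with certainty equivalence.

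**Theorem 3.** Suppose $\Theta_0$ is regular and $|\delta|$ is sufficiently small. Then $\epsilon(F_0,\Theta_0+\delta)\le c|\delta|$. For type II, $\epsilon(F_0,\Theta_0+\delta)\le c|\delta|^2$.

*Proof.* The error is $(Z_\delta w-F_\delta y)+(F_\delta-F_0)y$ with $F_\delta-F_0=O(|\delta|)$. By (8), its energy is at most
$$g_\delta\|w\|^2-\langle J_\delta y,S_\delta J_\delta y\rangle+c|\delta|\,\|w\|\,\|y\|.$$
This gives the first claim. For type II, the subtracted term is at least $\|y\|^2/c$, and maximizing over $\|y\|$ gives the second. ∎

For the rest of this section, let $\Theta_0$ be of type I, with critical signals and $H=H(\Theta_0)$ as above. The estimator is scheduled by a pair $\vartheta=(\theta,Q)$, which stands in for $(\delta,\delta\delta^\top)$. It ranges over a nonempty compact convex set
$$\mathcal K\subseteq\mathcal K_r=\{(\theta,Q)\mid Q\succeq\theta\theta^\top,\ \operatorname{tr}Q\le r^2\}.$$
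We prescribe a target excess $\bar\epsilon(Q)=\epsilon_0+\operatorname{tr}(\bar HQ)$ such that, for a fixed $c_0$,
$$|\epsilon_0|\le c_0r^2,\qquad|\bar H|\le c_0,\qquad\bar\epsilon(Q)\ge\operatorname{tr}\big(H(Q-\theta\theta^\top)\big)\ \text{ on }\mathcal K.\tag{17}$$
For example, $\mathcal K=\mathcal K_r$, $\epsilon_0=0$ and $\bar H=[H]_+$ are admissible. The construction has three parts.

*Loss.* Expand $\Pi_\delta=\Pi_0+\Pi'[\delta]+\Pi''[\delta\delta^\top]+O(|\delta|^3)$ with linear maps $\Pi'$ and $\Pi''$, and define
$$\begin{aligned}\tilde\Pi(\vartheta)&=\Pi_0+\Pi'[\theta]+\Pi''[Q]-\bar\epsilon(Q)W_0^*W_0,\\ \Delta(\vartheta)&=\Pi''[Q-\theta\theta^\top]-\bar\epsilon(Q)W_0^*W_0.\end{aligned}$$
Then $\tilde\Pi$ is affine in $\vartheta$, $\Delta=O(r^2)$, and $\tilde\Pi=\Pi_\theta+\Delta+O(r^3)$. Let $\tilde\Pi^+=\tilde\Pi_{(0)}+2\sum_{j\ge1}\tilde\Pi_{(j)}z^{-j}$, so that $\tilde\Pi=(\tilde\Pi^++\tilde\Pi^{+*})/2$.

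*Filter.* Write $s_*^*\Delta(\vartheta)s_*=\sum_j\psi_j(\vartheta)z^{-j}$, where $\psi_{-j}=\psi_j$. By (12), (13) and (17),
$$\psi_0(\vartheta)=\operatorname{tr}\big(H(Q-\theta\theta^\top)\big)-\bar\epsilon(Q)\le0.\tag{18}$$
A correction filter will cancel all other coefficients. With $x_-=Mx_*$, Lemma 1 gives $e_*^*=z^{-1}x_-^\top(I-z^{-1}M^\top)^{-1}$. Here $x_-\ne0$, since $\|e_*\|^2=g>0$. Hence, the stable causal filter
$$F^{\rm c}(\vartheta)=\frac{(I-z^{-1}M^\top)x_-}{|x_-|^2}\Big(\sum_{j\ge1}\psi_j(\vartheta)z^{1-j}\Big)\frac{\nu_*^\top J_0}{|\nu_*|^2}$$
is $O(r^2)$ and satisfies
$$e_*^*F^{\rm c}(\vartheta)y_*=\sum_{j\ge1}\psi_j(\vartheta)z^{-j}.\tag{19}$$
Let $\tilde F(\vartheta)$ be the sum of $F^{\rm c}(\vartheta)$ and the second-order Taylor polynomial of $F_\theta$ at $\theta=0$.

*Update.* Starting from any $\vartheta_0\in\mathcal K$, and with $s=(y,\hat x)$, the estimator is
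$$\begin{aligned}\hat x_k&=(\tilde F(\vartheta_k)y)_k,\qquad\ell_k(\vartheta)=s_k^\top(\tilde\Pi^+(\vartheta)s)_k,\\ \vartheta_{k+1}&=\operatorname{proj}_{\mathcal K}\Big(\vartheta_k+\frac{\nabla\ell_k}{r\sqrt{k+1}}\Big).\end{aligned}\tag{20}$$
Gradient and projection refer to the norm $|\vartheta|_r^2=|\theta|^2/r^2+|Q|^2/r^4$.

Both $\tilde F$ and $\tilde\Pi^+$ are polynomials in $\vartheta$ whose coefficients are stable rational filters. Thus, (20) consists of a fixed finite filter bank and a gradient update, and it uses only $y$. For $\mathcal K=\mathcal K_r$, the projection is an SDP.

**Theorem 4.** Suppose $\Theta_0$ is of type I, $r$ is sufficiently small, and (17) holds. Let $(\delta,\delta\delta^\top)\in\mathcal K$. Then, on the system $\Theta_0+\delta$, the estimator (20) satisfies
$$\sum_{k<T}|x_k-\hat x_k|^2\le\big(g(\Theta_0+\delta)+\bar\epsilon(\delta\delta^\top)+cr^3\big)\sum_{k<T}|w_k|^2+cr\sqrt T\tag{21}$$
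for all $T\geq1$ and $\|w\|_\infty\le1$. In particular, its excess is at most $\bar\epsilon(\delta\delta^\top)+cr^3$.

*Proof.* By causality, we may set $w_k=0$ for $k\ge T$ and let the estimator run forever. Set $\vartheta_k=\vartheta_0$ for $k<0$. The coefficients of $\tilde F$ decay exponentially, uniformly on $\mathcal K$. Hence, $\|s\|\le c\|w\|$, $|s_k|\le c$ and $|\nabla\ell_k|_r\le cr$, and the last two bounds decay exponentially after time $T$. Since projections are nonexpansive,
$$\sum_k|\vartheta_{k+1}-\vartheta_k|_r\le c\sqrt T.\tag{22}$$

*Step 1: From the error to the observed loss.* Let $\vartheta^\delta=(\delta,\delta\delta^\top)$ and $\bar\epsilon=\bar\epsilon(\delta\delta^\top)$. Raising the level in (10) by $\bar\epsilon$ changes $\Pi_\delta$ into
$$\Pi_\delta-\bar\epsilon\,W_\delta^*W_\delta+O(r^4)=\tilde\Pi(\vartheta^\delta)+O(r^3).$$
The actual input is feasible in this maximization, so
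$$\|x-\hat x\|^2-(g_\delta+\bar\epsilon)\|w\|^2\le\sum_k\ell_k(\vartheta^\delta)+cr^3\|w\|^2.\tag{23}$$

*Step 2: Regret.* Consider affine gains with gradients bounded by $L_0$ on a convex set of diameter $D_0$. Projected gradient ascent with steps $1/\sqrt{k+1}$ has regret at most $(D_0^2/2+L_0^2)\sqrt T$ against every fixed point [16, Theorem 1]. We apply this to $\ell_k/r$ with $D_0\le3$. The times $k\ge T$ contribute at most $cr$, which gives
$$\sum_k\ell_k(\vartheta^\delta)\le\sum_k\ell_k(\vartheta_k)+cr\sqrt T.\tag{24}$$

*Step 3: Frozen parameters.* Define
$$\Phi=\begin{bmatrix}I\\\tilde F(\vartheta)\end{bmatrix},\qquad\Phi_0=\begin{bmatrix}I\\F_0\end{bmatrix},\qquad\Phi^{\rm c}=\begin{bmatrix}0\\F^{\rm c}(\vartheta)\end{bmatrix},\qquad\Lambda=\Phi^*\tilde\Pi\Phi.$$
We have $\tilde F=F_\theta+F^{\rm c}+O(r^3)$. Applying (11) to $\Theta_0+\theta$ yields
$$\Lambda=-J_\theta^*S_\theta J_\theta+\Lambda'+O(r^3),\qquad\Lambda'=\Phi_0^*\Delta\Phi_0+\Phi_0^*\Pi_0\Phi^{\rm c}+\Phi^{{\rm c}*}\Pi_0\Phi_0.$$
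Since $\Phi_0y_*=s_*$, equations (12) and (19) give, at every frequency,
$$y_*^*\Lambda'y_*=s_*^*\Delta s_*-2\operatorname{Re}(e_*^*F^{\rm c}y_*)=\psi_0.$$
Thus, $\Psi=(J_0^{-1})^*\Lambda'J_0^{-1}=O(r^2)$ satisfies $\nu_*^\top\Psi\nu_*=\psi_0$.

Let $P_*=I-S_0S_0^\dagger$ be the orthogonal projector onto $\nu_*$, and let $\Xi=\frac12S_0^\dagger\Psi(I+P_*)$. Expanding shows
$$\Psi=\psi_0|\nu_*|^{-2}P_*+S_0\Xi+\Xi^*S_0.$$
Now $\Xi=O(r^2)$, while $S_\theta-S_0$ and $J_\theta-J_0$ are $O(r)$. Completing the square with $U=(I-\Xi)J_\theta$ gives
$$\Lambda=-U^*S_\theta U+\psi_0|\nu_*|^{-2}J_0^*P_*J_0+O(r^3).\tag{25}$$

*Step 4: Varying parameters.* Each family $R\in\{\Phi,\tilde\Pi^+,U,S_\theta,\psi_0,J_0\}$ satisfies
$$|R_{(j)}(\vartheta)|\le c\beta^{|j|},\qquad|R_{(j)}(\vartheta)-R_{(j)}(\vartheta')|\le cr\beta^{|j|}|\vartheta-\vartheta'|_r.$$
So do their adjoints and products, after enlarging $\beta<1$. Let $\operatorname{Op}(R)$ be the infinite matrix with blocks $R_{(k-l)}(\vartheta_k)$. We call a matrix *negligible* if the sum of the norms of all its blocks is $O(r\sqrt T)$. Its quadratic form on bounded signals is then $O(r\sqrt T)$. It stays negligible when multiplied by some $\operatorname{Op}(R)$ or its adjoint, since these have bounded row and column sums.

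The $(k,l)$ block of $\operatorname{Op}(R)\operatorname{Op}(R')-\operatorname{Op}(RR')$ is
$$\sum_jR_{(j)}(\vartheta_k)\big[R'_{(k-j-l)}(\vartheta_{k-j})-R'_{(k-j-l)}(\vartheta_k)\big].$$
By (22), $\sum_k|\vartheta_k-\vartheta_{k-j}|_r\le c|j|\sqrt T$, so this matrix is negligible. The same estimate shows that $\operatorname{Op}(R)^*-\operatorname{Op}(R^*)$ is negligible.

Since $s=\operatorname{Op}(\Phi)y$, these rules give
$$\sum_k\ell_k(\vartheta_k)=\langle s,\operatorname{Op}(\tilde\Pi^+)s\rangle=\langle y,\operatorname{Op}(\Lambda)y\rangle+O(r\sqrt T).$$
The remainder in (25) yields an operator of norm $O(r^3)$. With $u=\operatorname{Op}(U)y$, the same rules give
$$\sum_k\ell_k(\vartheta_k)\le-\sum_ku_k^\top S_{\theta_k}u_k+\sum_k\psi_0(\vartheta_k)\frac{|P_*(J_0y)_k|^2}{|\nu_*|^2}+cr^3\|y\|^2+cr\sqrt T.$$
The first two terms are nonpositive by $S_\theta\succeq0$ and (18). Combining this with (23) and (24) proves (21). ∎

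Note that $\theta_k$ need not converge to $\delta$. The update moves towards the system for which the past estimates have been worst, and this cancels the first-order loss. The amplitude bound on $w$ is not used in the design, and a different bound changes only the constant in the last term of (21). By Theorem 2(a), that term cannot be dropped for $\mathcal K=\mathcal K_r$.

## VI. DATA-DRIVEN GUARANTEES

We first consider bounded noise. For a compact set $\Sigma$, such as (3), let
$$\epsilon_{\rm all}(\Sigma)=\inf_{\mathcal E}\sup_{\Theta\in\Sigma}\epsilon(\mathcal E,\Theta),$$
and let $\epsilon_{\rm lin}(\Sigma)$ be the same infimum over linear estimators.

**Corollary 1.** Suppose $\Theta_0$ is regular and $\Sigma$ lies in the ball of sufficiently small radius $\rho$ around $\Theta_0$. For type I,
$$\epsilon_{\rm all}(\Sigma)=\kappa(\Sigma)+O(\rho^3),\qquad\kappa(\Sigma)=\max_\mu\operatorname{tr}\big(H(\Theta_0)\operatorname{Cov}\mu\big),\tag{26}$$
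where $\mu$ ranges over the finitely supported probability measures on $\Sigma$.

Suppose in addition that $\Sigma$ contains the ball of radius $\rho/c_1$ around $\Theta_0$, for a fixed $c_1$. Then $\epsilon_{\rm all}$ is of exact order $\rho^2$ for both types. In contrast, $\epsilon_{\rm lin}$ is of exact order $\rho$ for type I and $\rho^2$ for type II.

*Proof.* Let $\mathcal K$ be the convex hull of $\{(\delta,\delta\delta^\top)\mid\Theta_0+\delta\in\Sigma\}$. It is compact and consists of the first and second moments of the measures $\mu$ about $\Theta_0$. Hence, $\bar\epsilon\equiv\kappa(\Sigma)$ satisfies (17), and (26) follows from Theorems 1 and 4. A two-point measure along a positive eigendirection of $H$ gives $\kappa(\Sigma)\ge\rho^2/c$. The remaining claims follow from Theorem 3 and from Theorem 2 with $t$ proportional to $\rho$. ∎

The excess compares the gain on each consistent system with the optimum for that same system, and so it bounds the loss on $\Theta_{\rm tr}$. A single number certified for all of $\Sigma$ must still be at least $\max_\Sigma g$.

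Next, we turn to the sample complexity.

**Assumption 2.** In (2), $X$ is deterministic and $XX^\top/N$ converges to a positive definite matrix. The columns of $E$ are independent $\mathcal N(0,\Omega)$ vectors with known $\Omega\succ0$.

The least-squares estimate $\hat\Theta$ is then sufficient and Gaussian, with mean $\Theta_{\rm tr}$ and covariance $\mathcal C_N/N$. Here $\mathcal C_N=(XX^\top/N)^{-1}\otimes\Omega$ converges to some $\mathcal C\succ0$.

A *design* is a measurable rule that maps the data to an estimator $\mathcal E_N$. With $r_N=N^{-2/5}$, its local risk at $\Theta_0$ is
$$\mathcal R_N=\sup_{|\Theta_{\rm tr}-\Theta_0|\le r_N}\mathbb E\,\epsilon(\mathcal E_N,\Theta_{\rm tr}).$$
We can now state the main theorem.

**Theorem 5.** Suppose Assumption 2 is satisfied. There is one design, using only the data and $\Omega$, such that the following holds at every regular $\Theta_0$, and hence at almost every stable system with $m>p$.

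(a) If $g>g_{\rm s}$, this design satisfies
$$\lim_{N\to\infty}N\mathcal R_N=\kappa_*:=\operatorname{tr}\big[\mathcal C^{1/2}H(\Theta_0)\,\mathcal C^{1/2}\big]_+>0,$$
and every design satisfies $\liminf N\mathcal R_N\ge\kappa_*$. The smallest risk among designs that return linear estimators is of exact order $N^{-1/2}$.

(b) If $g=g_{\rm s}$, this design satisfies $\mathcal R_N=O(1/N)$, and so does a design that returns only LTI estimators. Every design satisfies $\liminf N\mathcal R_N>0$.

*Proof.* By Lemma 1, the two cases are types I and II.

*Upper bounds.* If $\hat\Theta$ is of type II, the design returns its observer (7). If $\hat\Theta$ is of type I, it returns (20) with nominal system $\hat\Theta$, $\mathcal K=\mathcal K_{r_N}$, $\epsilon_0=0$ and
$$\bar H=\mathcal C_N^{-1/2}\big[\mathcal C_N^{1/2}H(\hat\Theta)\,\mathcal C_N^{1/2}\big]_+\mathcal C_N^{-1/2}.$$
Since $\bar H\succeq0$ and $\bar H\succeq H(\hat\Theta)$, the last condition in (17) holds. As a safeguard, the design returns $\hat x=0$ if $\hat\Theta$ is not regular, or if the filter coefficients, each maximized in norm over $\mathcal K$, sum to more than $N$. The excess is then always $O(N^2)$.

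Let $\delta=\Theta_{\rm tr}-\hat\Theta$. The event $|\delta|>r_N$ has probability at most $c\exp(-N^{1/5}/c)$, so it contributes $o(1/N)$. On its complement, $|\hat\Theta-\Theta_0|\le2r_N$. For large $N$, the estimate then has the type of $\Theta_0$, and the safeguard is inactive.

For type I, $\bar H=\bar H_\infty+o(1)$ uniformly on this event, where $\bar H_\infty$ is formed with $\mathcal C$ and $H(\Theta_0)$. Theorem 4 gives
$$\mathcal R_N\le\mathbb E[\delta^\top\bar H_\infty\delta]+cr_N^3+o(1/N)=\frac{\kappa_*+o(1)}N.$$
Lemma 3 shows $\kappa_*>0$. For type II, Theorem 3 gives $O(1/N)$. It also shows that the safeguarded observer (7) alone has risk $O(N^{-1/2})$ for type I and $O(1/N)$ for type II.

*The sharp lower bound.* Let $u_i$ be orthonormal eigenvectors for the positive eigenvalues of $\mathcal C^{1/2}H(\Theta_0)\mathcal C^{1/2}$. We use the prior
$$\Theta_{\rm tr}=\Theta_0+N^{-1/2}\mathcal C_N^{1/2}\sum_i\eta_iu_i,$$
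where the $\eta_i$ are independent with a fixed finitely supported distribution. The data are equivalent to independent observations $\hat\eta_i\sim\mathcal N(\eta_i,1)$, so the $\eta_i$ remain independent under the posterior.

Given the data, we apply Theorem 1 to the posterior with $r=O(N^{-1/2})$. Averaging over the data yields
$$\liminf_{N\to\infty}N\mathcal R_N\ge\kappa_*\,\mathbb E\operatorname{Var}(\eta_1\mid\hat\eta_1).$$
For the prior $\mathcal N(0,\tau^2)$, the last factor is $\tau^2/(1+\tau^2)$. Discretizing such priors with large $\tau$ makes it arbitrarily close to $1$.

*The remaining lower bounds.* Take $\Theta_{\pm t}$ from Theorem 2 with $t=N^{-1/2}$. The two data distributions are Gaussian with equal covariance and bounded Mahalanobis distance. Hence, their densities satisfy $\int\min(f_+,f_-)\ge1/c$. Since $\epsilon\ge0$,
$$2\mathcal R_N\ge\frac1c\,\inf_{\mathcal E}\max_\pm\epsilon(\mathcal E,\Theta_{\pm t}),$$
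where the infimum runs over the admitted estimators. Parts (b) and (c) of Theorem 2 complete the proof. ∎

Hence, near a system of type I, an expected excess $\epsilon$ requires of order $1/\epsilon^2$ samples with linear estimators, while of order $1/\epsilon$ samples suffice with (20).

## VII. EXAMPLE

In this section, we evaluate the constants in closed form for
$$x_{k+1}=Ax_k+w_{1,k},\qquad y_k=Cx_k+w_{1,k}+w_{2,k},$$
with $(A,C)$ close to $(0,4)$. Silent inputs satisfy $x=-(w_1+w_2)/C$. This gives $g=2/C^2$, attained for $w_1=w_2$, as well as $V=0$ and $F=1/C$. At $(0,4)$, we have $g=1/8>g_{\rm s}=1/10$, so the system is of type I. Its critical output $y_*$ is an impulse with energy $6$.

For $\hat x=(1/C+f)y$, the loss (10) at $z=e^{i\omega}$ is $(-2\operatorname{Re}(e^*f)+q|f|^2)|y|^2$, where
$$e(z)=-\frac{2(z-A)}{C(C+2z-2A)},\qquad q\big|_{(A,C)=(0,4)}=1+\frac4{5+4\cos\omega}.$$
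Let $C=4+\delta$. To leading order, the critical pair has $f=\delta/16$, the mean of $e$ is $A/8$, and the mean of $q$ is $7/3$. Thus, the quadratic form in (13) is
$$\frac7{128}\delta^2-\frac3{32}A\delta.$$
It is indefinite, so the positive part in Theorem 5 matters.

Now let $A=0$ be known and $|\delta|\le\rho$. By (26), the optimal excess is $7\rho^2/128+O(\rho^3)$. For comparison, let a stable LTI filter $F$ have excess at most $\epsilon$ for $C=4\pm\rho$. The input $w=(1,1)$ at frequency $z$ gives
$$2\operatorname{Re}\big((z^{-1}+2/C)f\big)+\tfrac12|C+2z|^2|f|^2\le\epsilon,\qquad f=F(z)-1/C.$$
The quadratic term allows us to replace $2/C$ by $1/2$ at cost $O(\rho^2)$. Taking the worse value of $C$ yields
$$2\operatorname{Re}\big((z^{-1}+\tfrac12)(F(z)-\tfrac14)\big)+\frac\rho{16}|1+2\cos\omega|\le\epsilon+O(\rho^2).$$

We average over $\omega$ with the weight $3/(5+4\cos\omega)$, whose mean is one. The first term averages to zero because $F$ is causal, and $|1+2\cos\omega|$ averages to one. Hence, $\epsilon\ge\rho/16-O(\rho^2)$. If $C$ is known to within $1\%$, the leading terms are $2\%$ of $g$ for this LTI lower bound and $0.07\%$ of $g$ for the adaptive estimator.

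Type II occurs as well. At $(A,C)=(0,1)$, we have $g=g_{\rm s}=1$, and $V=1$ is the only solution of (6). Hence, $V>0$ nearby, and almost all nearby systems are of type II.

## VIII. CONCLUSION

We determined the optimal order of the excess power gain in data-driven state estimation for almost every stable system with more disturbance inputs than outputs. Among these systems, linear estimators attain the optimal order exactly when the optimal filter matches the optimal smoother. Otherwise, an explicit adaptive estimator improves the rate from $1/\sqrt N$ to $1/N$ under Gaussian data noise and attains the optimal constant. The results are local and asymptotic. They do not quantify how small the uncertainty must be, and they leave open the non-regular systems and the sharp constant for type II.
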